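# Optimal Generative Models for the Distributionally Robust Free Energy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust free energy agent carries two models. A trained model centres its ambiguity set, and a generative model, chosen by the designer, measures complexity. We ask which generative model minimizes the agent's own worst-case free energy, and we solve this problem exactly. For small ambiguity, the best model is the worst-case environment and the agent becomes a classical robust controller. For moderate ambiguity, the best model freezes and the agent becomes risk-sensitive. On finite state spaces a third regime follows, in which the agent should flatten its trained probabilities. The width of the middle regime is an entropy, to within one bit, and in high dimension the correction tends to a universal constant of about 0.48 nats. In the third regime, the least favourable environments pair likely with unlikely states in order of probability, and tempering the trained model is optimal to within one bit. Without costs, these results give the minimax redundancy of a relative entropy ball at every radius.

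## Introduction

Agents that act on a learned model must allow for that model being wrong. The distributionally robust free energy model (DR-FREE) of Shafiei, Jesawada, Friston and Russo [1] does so by minimizing the largest free energy over a Kullback–Leibler (KL) ball around the trained model. The free energy is an expected cost plus a divergence from a generative model. The generative model is an input: in the experiments of [1] it is a Gaussian at the goal, a maximum diffusion kernel, or the trained model with altered variance. That paper closes by wondering what makes such a model good, and whether specialized models beat multi-purpose ones.

Free energy theories adjust models, as well as actions, to lower free energy. This suggests a precise question. *Which generative model minimizes the same worst-case free energy that the policy minimizes?* The worst case maximizes a convex functional, so a saddle point need not exist. The answer depends on which distributions can be written as mixtures of points on a KL sphere.

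Here we answer the question for finite and for atomless state spaces, with any radius. Two classical controllers emerge as exact regimes of one problem. We also locate the radius at which an agent should stop trusting its trained probabilities, and we find the optimal model beyond it. As far as we know, this radius and this model were unknown even without costs, where the problem has been studied in source coding [2].

## Results

**The generative model as a decision variable.** Fix a time step, a state and an action. Let $\bar p$ be the trained model of the next state, $\eta>0$ the radius of ambiguity, and $c$ the cost-to-go. We study

$$
F^\star=\min_q F(q),\qquad F(q)=\sup_{p\in\mathcal B}\big\{D(p\|q)+\mathbb E_p c\big\},\qquad \mathcal B=\{p: D(p\|\bar p)\le\eta\}.\tag{1}
$$

The quantity $F(q)$ is the cost of ambiguity of [1]. Substituting $F^\star$ for it in the DR-FREE recursion optimizes policy and generative model jointly (Corollary 1 in the Supplementary Information). The solution is organized around

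$$
Z=\mathbb E_{\bar p}\,e^{c},\qquad r=\bar p\,e^{c}/Z,\qquad \eta_1=D(r\|\bar p).
$$

**Under small ambiguity, the best model is the worst case.** For $\eta\le\eta_1$, the optimal model $q^\star$ is the member of $\mathcal B$ with the largest expected cost, and

$$F^\star=\max_{p\in\mathcal B}\mathbb E_p c .$$

The worst-case complexity vanishes, and with it the separate factor $e^{-\eta}$ in the DR-FREE policy. What remains is the update of an entropy-regularized robust Markov decision process [3–5].

**Under moderate ambiguity, the best model freezes.** Between $\eta_1$ and a second radius $\eta_2$, we have $q^\star=r$ and

$$F^\star=\eta+\ln \mathbb E_{\bar p}\,e^{c}.$$

This is the risk-sensitive update [6], with the radius added as an action cost. For atomless trained models, $\eta_2=\infty$ (Theorem 1).

For example, let $\bar p=\mathcal N(m,\Sigma)$, $c(x)=y^\top x$ and $G=(y^\top\Sigma y)^{1/2}>0$. Then $q^\star=\mathcal N(m+\beta\Sigma y,\Sigma)$ with $\beta=\min\{1,\sqrt{2\eta}/G\}$. The excess $F^\star-y^\top m$ is $\sqrt{2\eta}\,G$ for $\eta\le G^2/2$, and $\eta+G^2/2$ thereafter.

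**Entropy decides when the trained model should be given up.** On a finite space, with $H$ the Shannon entropy,

$$H(r)-\ln2\ \le\ \eta_2-\eta_1\ \le\ H(r).$$

Both bounds are attained. Without costs, $r=\bar p$ and $\eta_1=0$. Thus *a non-uniform trained model is the best generative model until the radius reaches its entropy, to within one bit*. For models with many independent factors, $\eta_2-\eta_1=H(r)-\gamma+o(1)$. The constant $\gamma\approx0.48$ depends on neither the factors nor the cost (Theorem 3).

**Beyond the threshold, the environment pairs states in order.** For $\eta>\eta_2$, the optimal model solves an explicit convex program with one variable per state and linear constraints (Theorem 2). It has the form $q^\star=e^c\psi(\bar p)$, where $\psi$ preserves the ranking of the trained probabilities and shrinks their ratios.

Each least favourable environment uses at most two states. When it uses two, one has trained probability above $e^{-\eta}$ and the other below. These pairs never cross: higher-ranked states of the first kind go with higher-ranked states of the second. As a result, one pass through the sorted states decides whether $\eta\le\eta_2$.

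**Tempering is optimal to within one bit.** A scalar convex search returns a model whose worst-case free energy exceeds $F^\star$ by at most $\ln 2$ (Theorem 4). For large radii this model is proportional to $\bar p^{\lambda}e^c$ with $\lambda<1$. By contrast, keeping the trained model can lose an unbounded amount, already with five states.

**Specialization is worth at most the radius.** Suppose one model must serve all costs, and measure its regret against the model tuned to each cost. The smallest possible worst-case regret is $F^\star$ for $c=0$, and the corresponding $q^\star$ attains it (Theorem 5). Below the entropy threshold, the best multi-purpose model is therefore the trained model, and its worst-case regret is exactly $\eta$.

## Discussion

The best specialized model is pessimistic, since it moves probability towards costly outcomes. Its pessimism stops growing at $\eta_1$. Past that radius, the least favourable environment spends the extra budget on being unpredictable. The amount it can spend in this way is limited by the entropy of the outcome, which explains the second threshold.

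The results concern an unrestricted generative model of transitions. Goals are carried by the cost, and the generative policy is held fixed. If the generative model itself encodes the goal, optimizing it changes the task. We do not treat parametric model classes, or environments constrained to stay the same over time.

## Methods

**Setting.** Unless stated otherwise, the state space has $n\ge2$ points, $\bar p$ is positive, and $c$ is any real function. States with $\bar p_x=0$ can be deleted, and the case of one state is trivial. Logarithms are natural. The surprisal of state $x$ is $s_x=-\ln\bar p_x$, so that

$$D(p\|\bar p)=\mathbb E_p s-H(p).$$

**Likely and unlikely states.** Call a state $i$ *likely* if $a_i=\eta-s_i>0$. Call a state $j$ *unlikely* if $b_j=s_j-\eta>0$. The letters $i$ and $j$ always denote states of these two kinds. The function

$$g(\kappa)=(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa$$

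increases from $0$ to $\infty$. Define $\kappa_{ij}>0$ and the *pair* $p^{ij}$ by

$$
\kappa_{ij}\,a_i+g(\kappa_{ij})=b_j,\qquad p^{ij}=\frac{\kappa_{ij}\delta_i+\delta_j}{1+\kappa_{ij}},\tag{2}
$$

where $\delta_x$ is the point mass at $x$. Since $H(p^{ij})=g(\kappa_{ij})/(1+\kappa_{ij})$, equation (2) says that $D(p^{ij}\|\bar p)=\eta$.

**The sweep.** List the likely states and the unlikely states, each in decreasing order of $\bar p$. Given a distribution $p$, take the first $i$ and the first $j$ that still carry mass. Subtract the largest multiple of $p^{ij}$ that leaves all masses non-negative. Repeat until one list is exhausted. After at most $n$ steps,

$$
p=\sum_{i,j}w_{ij}\,p^{ij}+\ell,\tag{3}
$$

where the *leftover* $\ell\ge0$ is carried either by $\{s\le\eta\}$ or by $\{s\ge\eta\}$.

**The scalar search.** Define

$$
f(\lambda)=\begin{cases}\lambda\eta+\ln\sum_x\bar p_x^{\lambda}e^{c_x},&0\le\lambda\le1,\\[2pt] \lambda\eta+\lambda\ln\sum_x\bar p_xe^{c_x/\lambda},&\lambda\ge1,\end{cases}
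\qquad
q_\lambda\propto\begin{cases}\bar p^{\lambda}e^{c},&0\le\lambda\le1,\\[2pt] \bar p\,e^{c/\lambda},&\lambda\ge1.\end{cases}
$$

The search minimizes $f$ and returns the corresponding $q_\lambda$.

# Supplementary Information

After some background (Sec. S1), we relate the results to earlier work (Sec. S2), state them formally (Sec. S3) and prove them (Sec. S4).

## S1. Background

We write $h$ for the binary entropy. All mixtures are finite. If $q=\sum_m w_mp^m$, then every distribution $q'$ satisfies the compensation identity [7]

$$
\sum_m w_mD(p^m\|q')=\sum_m w_mD(p^m\|q)+D(q\|q').\tag{4}
$$

On a general measurable space, $H(q)$ is the supremum of the entropies $H_{\mathcal P}(q)$ of finite partitions $\mathcal P$. It is infinite when $q$ is atomless. On such spaces we assume that $\mathbb E_{\bar p}e^{\beta c}<\infty$ for all real $\beta$, so that $c$ is integrable under every $p\in\mathcal B$.

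We also use Straszewicz's theorem [8, Theorem 18.6]: the exposed points of a compact convex subset of $\mathbb R^n$ are dense among its extreme points.

## S2. Relation to Other Frameworks

In [1] the generative model is fixed. A later paper [9] places the ambiguity on the generative model and maximizes over it, whereas we minimize. We do not use the scalar formula of [1] for $F(q)$. That formula is at least $\eta$, so it cannot hold at all radii on a finite space, where $F(q)\le\max_x(c_x-\ln q_x)$.

The closest work is by Baer, Rezaei and Charalambous [2]. They pose the case $c=0$ as minimax redundancy coding and reduce it to an exponential coding objective. The optimality of $\bar p$ for small balls is elementary, and we do not claim it. Our contributions to that problem are the exact radius at which this optimality ends, its relation to entropy, and the solution at all larger radii.

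Minimax *expected code length* is a different problem [2, 10]. Its solution is the maximum entropy member of $\mathcal B$, which is tempered at every radius, so it has no such threshold.

Several of our tools are classical:

- Lemma 1 is the optimality condition behind the redundancy–capacity theorem.
- The branch $\lambda\ge1$ of $f$ is the usual dual of a KL-robust expectation [3, 4].
- Splitting a law into two-point laws with a common mean is familiar from Skorokhod embedding; see [11].
- Points where a convex surface meets the edges of a polytope, such as our pairs, are the basic objects of reverse convex programming [12].
- The sweep is a north-west corner rule with gains. Its analysis adapts Hoffman's argument for Monge arrays [13], which applies here because of Lemma 4.

## S3. Details of the Optimal Model

Let $\eta_2$ be the largest number such that $r$ is a mixture of distributions $p$ with $D(p\|\bar p)\ge\eta_2$. The maximum exists by Carathéodory's theorem and compactness. The trivial mixture shows that $\eta_2\ge\eta_1$.

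**Theorem 1.** *Problem (1) has a unique minimizer $q^\star$.*

1. *If $\eta\le\eta_1$, then $q^\star\propto\bar pe^{\beta c}$, where $\beta\in(0,1]$ is fixed by $D(q^\star\|\bar p)=\eta$. Moreover $F^\star=\max_{\mathcal B}\mathbb E_pc$.*
2. *If $\eta_1\le\eta\le\eta_2$, then $q^\star=r$ and $F^\star=\eta+\ln Z$.*
3. *If $\eta>\eta_2$, then $F^\star<\eta+\ln Z$, and $q^\star\ne r$ unless $\bar p$ is uniform.*

*We have $H(r)-\ln2\le\eta_2-\eta_1\le H(r)$, and both bounds are attained. On a general space with $H(r)=\infty$, statements 1 and 2 hold with $\eta_2=\infty$.*

The third regime is governed by the program

$$
\min_{v\in\mathbb R^n}\ Z_v=\sum_x\bar p_xe^{c_x-v_x}
\quad\text{s.t.}\quad v_x\le(\eta-s_x)_+\ \ \forall x,\qquad \kappa_{ij}v_i+v_j\le0\ \ \forall i,j.\tag{5}
$$

Its feasible set is closed, contains $0$ and is bounded above. Its objective is strictly convex and diverges as any $v_x\to-\infty$. Hence it has a unique solution.

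**Theorem 2.** *For every $\eta>0$, we have $\eta\le\eta_2$ if and only if the sweep of $r$ leaves no mass on likely states. For $\eta\ge\eta_1$, the solution $v$ of (5) gives*

$$F^\star=\eta+\ln Z_v,\qquad q^\star=\bar p\,e^{c-v}/Z_v.$$

*For $\eta>\eta_2$, the following also hold.*

1. *The model $q^\star$ is a mixture of point masses and pairs, all of which attain the supremum defining $F(q^\star)$. These pairs do not cross: if $\bar p_i>\bar p_{i'}$ and $\bar p_j>\bar p_{j'}$, then $p^{ij'}$ and $p^{i'j}$ do not both occur.*
2. *We have $q^\star_x=e^{c_x}\psi(\bar p_x)$, where $\psi(z)$ is non-decreasing and $\psi(z)/z$ is non-increasing.*

The sweep also gives the threshold in high dimension. For $z>0$, define $z^*>0$ by

$$e^{-z^2/2}+e^{-(z^*)^2/2}=1.$$

**Theorem 3.** *Consider a sequence of finite problems. Suppose that, under $r$, the surprisal has standard deviation $\sigma\to\infty$ and $(s-\mathbb E_rs)/\sigma$ converges in law to a standard normal. Then*

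$$
\eta_2-\eta_1=H(r)-\gamma+o(1),\qquad \gamma=\sqrt{\frac2\pi}\int_0^\infty e^{-z^2/2}\ln\Big(1+\frac z{z^*}\Big)dz .
$$

Numerical quadrature gives $\gamma\approx0.48$. By the central limit theorem, the hypothesis holds for a growing number of independent copies of a non-uniform model, with the same cost added across copies.

**Theorem 4.** *The function $f$ is convex and has a minimizer $\lambda^\star$, and*

$$f(\lambda^\star)-\ln2\ \le\ F^\star\ \le\ F(q_{\lambda^\star})\ \le\ f(\lambda^\star).$$

*The constant in the first inequality cannot be lowered. With $n=5$ and $c=0$, the difference $F(\bar p)-F^\star$ is unbounded.*

In the next statement, a subscript indicates the cost.

**Theorem 5.** *For every positive $q$,*

$$\sup_c\,\big[F_c(q)-F_c^\star\big]=F_0(q).$$

*On a general space with $H(\bar p)=\infty$, the left side is minimized by $q=\bar p$, with value $\eta$.*

Finally, consider the sequential problem of [1] with finite state and action spaces. The initial state $x_0$ and a positive generative policy $q_k(u|x)$ are given. The objective is

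$$J=D(p_{0:N}\|q_{0:N})+\mathbb E\sum_{k=1}^N\big(c_k^{(x)}(X_k)+c_k^{(u)}(U_k)\big).$$

The environment picks each $p_k(\cdot|x,u)$ within radius $\eta_k(x,u)$ of $\bar p_k(\cdot|x,u)$. Set $V_N=0$. Let $F_k^\star(x,u)$ be the value of (1) for this ball and the cost $c_k^{(x)}+V_k$, and put

$$Q_k(x,u)=c_k^{(u)}(u)+F^\star_k(x,u),\qquad V_{k-1}(x)=-\ln\sum_uq_k(u|x)e^{-Q_k(x,u)}.$$

**Corollary 1.** *The minimum of the worst-case $J$ over policies and generative transition models, both allowed to depend on the history, is $V_0(x_0)$. It is attained by the one-step models $q^\star$ and the policy $\pi^\star_k(u|x)\propto q_k(u|x)e^{-Q_k(x,u)}$.*

## S4. Proving the Statements

### S4.1 Instrumental Results

**Lemma 1.** *Suppose $F(q)\le K$. Suppose also that $q=\sum_mw_mp^m$, where $p^m\in\mathcal B$ and $D(p^m\|q)+\mathbb E_{p^m}c=K$ for every $m$. Then every $q'$ satisfies*

$$
F(q')\ \ge\ \sum_mw_m\big[D(p^m\|q')+\mathbb E_{p^m}c\big]=K+D(q\|q').\tag{6}
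$$

*In particular, $F^\star=K$ and $q$ is the unique minimizer.*

**Proof.** A supremum is at least an average, and the equality is (4). ∎

**Lemma 2.** *Let $D(q\|\bar p)<\eta'$. If $q$ is a mixture of distributions whose divergences from $\bar p$ lie in $[\eta',\infty)$, then it is a mixture of distributions whose divergences equal $\eta'$.*

**Proof.** Write $q=\sum_m w_mp^m$. The divergence is continuous along the segment from $q$ to $p^m$. So there is $\tau_m\in(0,1]$ such that $q+\tau_m(p^m-q)$ has divergence $\eta'$. With weights proportional to $w_m/\tau_m$, these distributions average to $q$. ∎

**Lemma 3.** *Let $D(q\|\bar p)<\infty$, let $\mathcal P$ be a finite partition, and put $d=D(q\|\bar p)+H_{\mathcal P}(q)$. Then $q$ is a mixture of distributions whose divergences from $\bar p$ lie in $[d-\ln2,\,d]$.*

**Proof.** For each cell $A$ of positive mass, let $d_A=D(q(\cdot|A)\|\bar p)$. By (4), $\sum_Aq(A)d_A=d$.

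The law of the cell is a mixture of laws on at most two cells, each giving $d_A$ the mean $d$. Indeed, take one cell with $d_A>d$ and one with $d_A<d$. Remove mass from them in the ratio that has mean $d$ until one is empty, and repeat. The remaining mass always has mean $d$, so in the end only cells with $d_A=d$ remain.

Each component has the form $t\,q(\cdot|A)+(1-t)\,q(\cdot|A')$. Since the cells are disjoint, its divergence is $td_A+(1-t)d_{A'}-h(t)=d-h(t)$. ∎

**Lemma 4.** *The solution $\kappa(a,b)$ of $\kappa a+g(\kappa)=b$ is strictly decreasing in $a$ and strictly increasing in $b$. If $a>a'$ and $b<b'$, then*

$$\kappa(a,b)\,\kappa(a',b')>\kappa(a,b')\,\kappa(a',b).$$

**Proof.** The monotonicity follows because $g$ is increasing. Since $\kappa g'(\kappa)=g(\kappa)-\ln(1+\kappa)$, implicit differentiation gives

$$\frac{\partial\ln\kappa}{\partial b}=\frac1{\kappa a+\kappa g'(\kappa)}=\frac1{b-\ln(1+\kappa)} .$$

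The denominator is positive and strictly increasing in $a$. Integrating from $b$ to $b'$ gives the claim. ∎

**Lemma 5.** *If $v$ is feasible for (5) and $q=\bar pe^{c-v}/Z_v$, then $F(q)\le\eta+\ln Z_v$.*

**Proof.** We have

$$
D(p\|q)+\mathbb E_pc=\eta+\ln Z_v+G_v(p),\qquad G_v(p)=D(p\|\bar p)-\eta+\mathbb E_pv.\tag{7}
$$

Feasibility gives $G_v(p^{ij})=\mathbb E_{p^{ij}}v\le0$. It also gives $G_v(\delta_x)=s_x-\eta+v_x\le0$ whenever $s_x\le\eta$.

Apply the sweep (3) to $p\in\mathcal B$. If the leftover lies on $\{s\le\eta\}$, then $G_v(p)\le0$ by convexity of $G_v$. Otherwise it lies on $\{s\ge\eta\}$, where $v\le0$. Then $\mathbb E_pv\le0$, and $G_v(p)\le0$ because $p\in\mathcal B$. ∎

### S4.2 Finding the Optimal Model

**Proof of Theorems 1 and 2.**

*Step 1: the first regime.* Let $\eta\le\eta_1$. By continuity, there is $\beta\in(0,1]$ such that $q\propto\bar pe^{\beta c}$ has divergence $\eta$. Put $\lambda=1/\beta\ge1$. For $p\in\mathcal B$,

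$$
D(p\|q)+\mathbb E_pc\le\lambda D(p\|q)+\mathbb E_pc
=\lambda D(p\|\bar p)+\lambda\ln\mathbb E_{\bar p}e^{\beta c}
\le\lambda\eta+\lambda\ln\mathbb E_{\bar p}e^{\beta c}.\tag{8}
$$

Equality holds at $p=q$. Lemma 1, with one component, gives $q^\star=q$ and $F^\star=\mathbb E_qc$. By (8), this is the largest expected cost on $\mathcal B$.

*Step 2: the second regime.* For every $p$,

$$D(p\|r)+\mathbb E_pc=D(p\|\bar p)+\ln Z.$$

So $F(r)\le\eta+\ln Z$, and every $p$ with divergence $\eta$ attains this bound. If $\eta_1\le\eta\le\eta_2$, then $r$ is a mixture of such distributions. This is trivial for $\eta=\eta_1$ and follows from Lemma 2 otherwise. Lemma 1 now applies.

Steps 1 and 2 remain valid on a general space. If $H(r)=\infty$, Lemma 3 supplies the mixture required by Lemma 2 for every $\eta$.

*Step 3: the third regime.* Let $v$ solve (5). The constraints are linear, so there are non-negative multipliers with

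$$
\bar p\,e^{c-v}=\sum_xw_x\delta_x+\sum_{i,j}w_{ij}p^{ij},\tag{9}
$$

and only tight constraints have positive multipliers.

If $v=0$, the point masses in (9) have $s_x\ge\eta$. Then $r$ is a mixture of distributions with divergence at least $\eta$, so $\eta\le\eta_2$.

Suppose instead that $v\ne0$. Then $Z_v<Z$, so some coordinate of $v$ is positive. It belongs to a likely state, and the pair constraints force $v_j<0$ for every unlikely $j$. Hence no unlikely point mass occurs in (9). Every distribution that occurs therefore lies in $\mathcal B$, and it has $G_v=0$ by tightness. Equation (7) and Lemmas 5 and 1 give

$$q^\star=\bar pe^{c-v}/Z_v,\qquad F^\star=\eta+\ln Z_v<\eta+\ln Z.$$

Comparing with Step 2, we conclude that

$$
\text{for }\eta\ge\eta_1:\qquad v\ne0\iff\eta>\eta_2.\tag{10}
$$

This proves the formulas of Theorem 2.

If $\eta>\eta_2$ and $q^\star=r$, then $v$ is a positive constant. All states are then likely, so there are no pair constraints and $v=\eta-s$. Thus $\bar p$ is uniform.

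*Step 4: pairs do not cross.* Let $\eta>\eta_2$. Suppose that the constraints $(i,j')$ and $(i',j)$ are tight, with $a_i>a_{i'}$ and $b_j<b_{j'}$. Since $v_j,v_{j'}<0$, we have $v_i,v_{i'}>0$. Feasibility gives

$$\kappa_{ij'}\kappa_{i'j}\,v_iv_{i'}=(-v_{j'})(-v_j)\ge\kappa_{i'j'}\kappa_{ij}\,v_iv_{i'},$$

which contradicts Lemma 4.

*Step 5: the form of $q^\star$.* Let $\eta>\eta_2$. Each coordinate of $v$ is as large as the constraints allow. So $v_x=0$ when $s_x=\eta$, and

$$v_i=\min\Big\{a_i,\ \min_j\frac{-v_j}{\kappa_{ij}}\Big\}\ge0,\qquad v_j=-\max_i\kappa_{ij}v_i\le0 .$$

By the monotonicity in Lemma 4, $v$ is a non-increasing function of $s$.

Put $\omega=v+s-\eta$. Using (2), the same relations read

$$\omega_i=\min\Big\{0,\ \min_j\frac{g(\kappa_{ij})-\omega_j}{\kappa_{ij}}\Big\}\le0,\qquad \omega_j=\min_i\big[g(\kappa_{ij})-\kappa_{ij}\omega_i\big]\ge0 .$$

Both right sides are non-decreasing in each $\kappa_{ij}$, and $\kappa_{ij}$ increases with $s_i$ and with $s_j$. Hence $\omega$ is a non-decreasing function of $s$. The claim follows from $q^\star e^{-c}\propto e^{-\omega}$ and $q^\star e^{-c}/\bar p\propto e^{-v}$.

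*Step 6: the sweep decides the threshold.* If the sweep of $r$ leaves no likely mass, then (3) shows that $\eta\le\eta_2$.

Suppose that it leaves likely mass. Then $r$ is a mixture of members of $\mathcal B$, so $\eta\ge\eta_1$. By (10), it suffices to find a feasible $v$ with $Z_v<Z$. If there are no unlikely states, take $v=\eta-s$.

Otherwise, index the rows and columns of an array by the two sorted lists. The cells used by the sweep lie on a staircase of unit steps from the first cell to the last. Each step enters a new row or a new column. We can therefore choose numbers $\alpha_i,\beta_j$ such that

$$\rho_{ij}=\beta_j-\alpha_i-\ln\kappa_{ij}$$

vanishes on the staircase.

By Lemma 4, the increment $\rho_{i,j+1}-\rho_{ij}$ is non-increasing in $i$. It is zero in the row where the staircase passes from column $j$ to column $j+1$. If $(i,j_0)$ is on the staircase, the increments in row $i$ are thus non-negative for $j\ge j_0$ and non-positive for $j<j_0$. So $\rho_{ij}\ge0$ everywhere.

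Set $v_i=\varepsilon e^{\alpha_i}$ and $v_j=-\varepsilon e^{\beta_j}$, with $v_x=0$ when $s_x=\eta$. This is feasible for small $\varepsilon>0$. Every pair used by the sweep gives $v$ mean zero, so

$$\mathbb E_rv=\varepsilon\sum_i\ell_ie^{\alpha_i}>0.$$

Hence $Z_v=Z\,\mathbb E_re^{-v}<Z$ for small $\varepsilon$.

*Step 7: the entropy bounds.* Lemma 3, applied to the partition into single states, gives $\eta_2\ge\eta_1+H(r)-\ln2$. Conversely, any mixture $r=\sum_m w_mp^m$ satisfies

$$\sum_m w_mD(p^m\|\bar p)\le\mathbb E_rs=\eta_1+H(r).$$

For sharpness, take $c=0$. A uniform $\bar p$ attains the upper bound through point masses. For the lower bound, take $\bar p=(\frac12,\frac18,\frac18,\frac18,\frac18)$, whose entropy is $2\ln2$. If $\ln2<\eta<\ln8$, then $b_j<\ln4=g(1)$, so all pairs share a value $\kappa<1$. The sweep removes likely mass $\kappa/2<1/2$. By Step 6, $\eta_2\le\ln2=H(\bar p)-\ln2$. ∎

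### S4.3 Locating the Threshold in High Dimension

**Proof of Theorem 3.** Fix a real number $\xi$ and put

$$\eta=\mathbb E_rs-\xi=\eta_1+H(r)-\xi.$$

Since $s\ge0$, the hypothesis forces $\mathbb E_rs\to\infty$, so eventually $\eta>0$. Sweep $r$, and write $t_{ij}=1/(1+\kappa_{ij})$. Because $\mathbb E_{p^{ij}}s=\eta+h(t_{ij})$,

$$
\xi=\sum_{i,j}w_{ij}h(t_{ij})+\sum_x\ell_x(s_x-\eta).\tag{11}
$$

It suffices to show that the first sum tends to $\gamma$. The second sum is then eventually negative if $\xi<\gamma$, and eventually positive if $\xi>\gamma$. By Theorem 2, these two cases give $\eta>\eta_2$ and $\eta\le\eta_2$, respectively.

Let $W=(s-\eta)/\sigma$. Under $r$, this variable is asymptotically standard normal and has bounded second moment. It has one sign on the leftover, so (11) gives

$$
\sum_x\ell_x|W_x|\le(|\xi|+\ln2)/\sigma\to0.\tag{12}
$$

Associate to each pair the point $(A,B)=(a_i,b_j)/\sigma$. With $t=t_{ij}$, equation (2) becomes

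$$
tB-(1-t)A=h(t)/\sigma.\tag{13}
$$

Let $\mu$ put mass $w_{ij}$ at this point, and let $\nu=(1-t)A\,\mu$. Write $\varphi$ for the standard normal density.

The first marginal of $\nu$ is the image under $|W|$ of the measure $|W|(r-\ell)$ on likely states. By (12) and uniform integrability, it converges weakly to $z\varphi(z)\,dz$ on $(0,\infty)$. By (13), the second marginal differs from the corresponding measure for unlikely states by total mass at most $(\ln2)/\sigma$. So it has the same limit.

Along the sweep, $A$ is non-increasing and $B$ is non-decreasing. Hence $\nu$ is the decreasing quantile coupling of its marginals. Their quantile functions converge, so $\nu$ converges weakly to the decreasing coupling of the limits. Since $\int_z^\infty y\varphi(y)\,dy=\varphi(z)$, this coupling is the image of $z\varphi(z)\,dz$ under $z\mapsto(z,z^*)$.

By (13), $t-A/(A+B)\to0$ uniformly on compact subsets of $(0,\infty)^2$. Therefore $\mu$ converges vaguely on $(0,\infty)^2$ to the image of

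$$\Big(\frac1z+\frac1{z^*}\Big)z\varphi(z)\,dz .$$

The involution $z\mapsto z^*$ preserves $z\varphi(z)\,dz$, so this limit has mass $\frac12+\frac12=1$. As $\mu$ has mass at most one, no mass escapes. Since $h$ is bounded,

$$
\begin{aligned}
\sum_{i,j}w_{ij}h(t_{ij})\ \to\ &\int_0^\infty h\Big(\frac z{z+z^*}\Big)\Big(\frac1z+\frac1{z^*}\Big)z\varphi(z)\,dz\\
=\ &\int_0^\infty\Big[\frac1{z^*}\ln\Big(1+\frac{z^*}z\Big)+\frac1z\ln\Big(1+\frac z{z^*}\Big)\Big]z\varphi(z)\,dz .
\end{aligned}
$$

The involution exchanges the two terms, so the integral equals $\gamma$. ∎

### S4.4 Bounding the Loss from Tempering

**Proof of Theorem 4.** Write $d_\lambda=D(q_\lambda\|\bar p)$ and $H_\lambda=H(q_\lambda)$. Direct calculation gives

$$
\begin{aligned}
\lambda\le1:&\quad f=\mathbb E_{q_\lambda}c+\lambda(\eta-d_\lambda)+(1-\lambda)H_\lambda, & f'&=\eta-d_\lambda-H_\lambda,\\
\lambda\ge1:&\quad f=\mathbb E_{q_\lambda}c+\lambda(\eta-d_\lambda), & f'&=\eta-d_\lambda .
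\end{aligned}
$$

Up to a linear term, the first branch is a log-sum-exp function and the second is the perspective of one. At $\lambda=1$ the slope jumps upward by $H(r)$. So $f$ is convex. It has a minimizer because $f'\to\eta>0$ as $\lambda\to\infty$.

*Upper bound.* For $\lambda\ge1$, the bound $F(q_\lambda)\le f(\lambda)$ is (8). For $\lambda\le1$, it follows from

$$D(p\|q_\lambda)+\mathbb E_pc=f(\lambda)+\lambda\big(D(p\|\bar p)-\eta\big)-(1-\lambda)H(p).$$

*Lower bound.* Put $q=q_{\lambda^\star}$ and $d=d_{\lambda^\star}$. The optimality conditions are:

- $\eta-d=0$ if $\lambda^\star>1$;
- $0\le\eta-d\le H(q)$ if $\lambda^\star=1$;
- $\eta-d=H(q)$ if $0<\lambda^\star<1$;
- $\eta-d\ge H(q)$ if $\lambda^\star=0$.

In every case $q\in\mathcal B$ and $f(\lambda^\star)=\mathbb E_qc+\min\{\eta-d,\,H(q)\}$.

Let $I=\min\{\eta-d,\,H(q)-\ln2\}$. It suffices to prove $F^\star\ge\mathbb E_qc+I$. If $I\le0$, this follows from $q\in\mathcal B$. If $I>0$, Lemmas 3 and 2 write $q$ as a mixture of distributions $p^m$ with divergence $d+I\le\eta$. Applying (4) with $\bar p$ gives $\sum_m w_mD(p^m\|q)=I$. Applying it with any $q'$ then gives $F(q')\ge I+\mathbb E_qc$.

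*Sharpness.* Take $c=0$ and $\bar p=(1-\varepsilon,\frac\varepsilon4,\frac\varepsilon4,\frac\varepsilon4,\frac\varepsilon4)$ on the states $0,\dots,4$. Let $\eta=\frac12(s_0+s_1)-\ln2$. For small $\varepsilon$, only state $0$ is likely, and $\kappa_{0j}=1$.

The vector $v=(a_0,-a_0,\dots,-a_0)$ is feasible and makes all four pair constraints tight. It gives $Z_v=2e^{-\eta}$ and $q=(\frac12,\frac18,\frac18,\frac18,\frac18)$, which is the average of the four pairs. By Lemmas 5 and 1, $F^\star=\ln2$. In contrast, $F(\bar p)=\eta\to\infty$ as $\varepsilon\to0$.

Finally, $f(0)=\ln5$ and $f(\lambda)\ge\lambda a_0$ with $a_0\to\infty$, so $\lambda^\star\to0$. For $\lambda\le1$, the arithmetic–geometric mean inequality gives

$$f(\lambda)=\lambda\eta+\ln\big(e^{-\lambda s_0}+4e^{-\lambda s_1}\big)\ge(2-\lambda)\ln2 .$$

Thus $f(\lambda^\star)-F^\star\to\ln2$. ∎

### S4.5 Determining the Value of Specialization

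**Proof of Theorem 5.** We have $F_c(q)\le F_0(q)+\sup_{\mathcal B}\mathbb E_pc$ and $F_c^\star\ge\sup_{\mathcal B}\mathbb E_pc$. So the regret is at most $F_0(q)$ on any space.

For the converse on a finite space, let $p$ be an exposed point of $\mathcal B$. Choose $c$ with $\mathbb E_pc=0$ and with negative expectation elsewhere on $\mathcal B$. Then $F_{Mc}(q)\ge D(p\|q)$ for all $M>0$. Put $q'=(1-\varepsilon)p+\varepsilon\bar p$. By compactness, as $M\to\infty$,

$$F^\star_{Mc}\le F_{Mc}(q')\to D(p\|q')\le-\ln(1-\varepsilon).$$

Letting $\varepsilon\to0$ shows that the worst-case regret is at least $D(p\|q)$. The continuous convex function $D(\cdot\|q)$ attains its maximum over $\mathcal B$ at an extreme point. Straszewicz's theorem completes the finite case.

Now suppose $H(\bar p)=\infty$. Take a partition with $H_{\mathcal P}(\bar p)>\eta+\ln2$. Lemmas 3 and 2 write $\bar p$ as a mixture of distributions $p^m$ with divergence $\eta$. Every $\tau_m$ is below one, so the costs $c^m=\ln(dp^m/d\bar p)$ are bounded.

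Theorem 1 gives $F^\star_{c^m}=\eta=\mathbb E_{p^m}c^m$. The regret of $q$ at $c^m$ is therefore at least $D(p^m\|q)$. By (4), these numbers average to $\eta+D(\bar p\|q)$. Since $F_0(\bar p)=\eta$, the claim follows. ∎

### S4.6 Solving the Sequential Problem

**Proof of Corollary 1.** Let $\pi_k$ be the agent's policy and $\hat q_k$ its generative transition model, both conditioned on the history. Apply the chain rule, and add and subtract $V_k(X_k)$. This gives

$$J-V_0(x_0)=\sum_{k=1}^N\mathbb E\big[D(\pi_k\|\pi_k^\star)+\Delta_k\big],$$

where

$$\Delta_k=D(p_k\|\hat q_k)+\mathbb E_{p_k}\big[c_k^{(x)}+V_k\big]-F_k^\star(X_{k-1},U_k).$$

With the stated policy and models, the first term vanishes and $\Delta_k\le0$ in every admissible environment.

Conversely, the proof of Theorem 1 supplies a mixture satisfying (6) for each $(k,x,u)$. Draw $p_k(\cdot|x,u)$ from it, independently for all $(k,x,u)$. The draws for time $k$ are independent of the history up to and including $U_k$. By (6), $\Delta_k$ has non-negative conditional expectation, whatever policy and model the agent uses. Hence the average of $J$ over these finitely many environments is at least $V_0(x_0)$, and one of them has $J\ge V_0(x_0)$. ∎
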